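# Decentralized Control of One-Sensor Memoryless Swarms for Guaranteed Formation of Spaced Patterns and Periodic Motions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which global behaviors can be guaranteed for identical randomized robots that have no memory, no localization and no messages. Each robot has one sensor, which reports a summed signal intensity and a proximity bit. Call a pattern or motion *spaced* if it keeps the robots out of proximity range of each other and of obstacles.

Suppose first that the robots emit a long-range signal such as inverse-square light. Suppose also that the workspace is convex and large, with any targets far apart in a known layout. Then every spaced pattern or periodic motion of three or more robots emerges almost surely from a finite lookup table, to any prescribed accuracy and up to a rigid motion. This holds from every sufficiently separated start, under bounded asynchrony and sufficiently small noise, but without a time bound.

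Suppose next that the robots emit only a short-range signal, are synchronous and noiseless, and can step one body radius. Starting away from a single target, they build any spaced pattern lying well inside its influence region and then halt. This takes polynomial time and succeeds with any prescribed probability below one. Both controllers assume exact actuation, never cause a collision, and need no shut-off signal from a target.

## I. Introduction

A robot small enough for medical use may be unable to locate even one of its neighbors. Sinhmar and Kress-Gazit [1] model such a robot as a memoryless disk whose sensors report only sums of isotropic signals. They give a controller with which robots carrying at least three sensors surround a target. The target takes part in this task: it detects that enough robots have arrived and tells them to stop.

Encapsulation is one behavior, and its controller was designed by hand. The broader question is which behaviors such robots can be guaranteed to produce at all. A summed reading does not reveal how many sources there are or where they lie, and a memoryless robot cannot accumulate readings. One might therefore expect only coarse behaviors, such as gathering in a ring. We show that, subject to spacing and room, one sensor suffices for any shape. With a long-range emitter, it also suffices for any periodic motion.

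**Related work:** The model of [1] has been extended to moving targets [2] and to targets with overlapping signals [3]. The task in both remains encapsulation. Robots with a binary line-of-sight sensor have been studied for aggregation [4], where no two-mode controller works for all swarm sizes [5].

The results on general shapes that we know of use relative positions or messages. For oblivious robots that observe positions, there are results on pattern formation [6], randomized formation [7], limited viewing range [8], prescribed size [9], and periodic sequences of patterns [10]. The last problem has also been studied for robots with lights [11]. The assembly systems in [12], [13] use memory and communication.

Two earlier ideas are close to ours. Coppola et al. [14] let memoryless robots move at random until their local views match a desired pattern. Their robots sense their neighbors' relative locations and share a compass, and spurious patterns must be ruled out case by case. Di Luna et al. [15] store the memory of an oblivious robot in its distance from a polygon vertex. We use both ideas, but our robots cannot observe the geometry in which the information is stored.

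**Contribution:** We prove two theorems.

(i) Theorem V.4 compiles any spaced pattern or periodic motion of $n\ge3$ robots into a self-stabilizing controller. It requires a long-range robot signal and a large workspace (Assumptions 1 and 2). The main ingredient is a test in which a robot turns among the headings of a Sidon set. A robot that can never fail this test must be in the correct *global* configuration, although it sees only one number at a time.

(ii) Theorem V.9 uses only the signals of [1] (Assumption 3). For synchronous, noiseless robots that start away from one target, it builds any spaced pattern around that target in polynomial time, with high probability. The ingredients are a single reading that certifies a robot's pose, and a search bound that allows the robots to be crowded.

To our knowledge, these are the first guarantees for general shapes from summed intensities alone.

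## II. Preliminaries

### A. Environment and Robot model

We use the model of [1] with one sensor, and take the robot radius as the unit of length. Rigid motions always preserve orientation.

**Workspace:** The environment is a bounded convex planar region. Its boundary emits a signal whose range is at least $1$ and at least the required wall clearance. Let $F$ be the compact convex part of the environment that this signal does not reach, and let $D\ge\operatorname{diam}F$.

**Target:** A target is a static point source in $F$.

**Robot:** A robot has a center $c$ and a heading $\gamma$. Its sensor is at $c+e(\gamma)$, where $e(\gamma)=(\cos\gamma,\sin\gamma)$. In one time step it can wait, turn in place, or step forward by at most $d_{\max}\le1$. Commands are executed exactly. Robot centers must stay at least $r^{\rm safe}\ge2$ from each other and from targets.

**Signal sources:** Each robot emits a short-range signal with influence distance $\beta\ge r^{\rm safe}+1$. A robot discounts its own emissions. Its sensor is *clear* if it lies in $F$ and is at least $\beta$ from every other short-range emitter. We use the short-range and boundary signals only through this bit. The sensor also reports the total intensity $z$ of the target-type signal.

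**Controller:** A controller divides the values of $z$ into finitely many intervals. To each interval and each value of the bit it assigns a probability distribution on commands. All robots use the same controller, with independent random choices.

**Execution:** At each time step a scheduler activates some robots, which sense simultaneously and then act. Every robot is activated at least once in any $W$ consecutive steps. The scheduler knows the history but not the coming random choices. Synchronous execution is the case $W=1$.

The first theorem uses the following two assumptions.

**Assumption 1.** Robots also emit the target-type signal, with strength $1$. Targets have positive strengths different from $1$, and they also emit the short-range signal. A sensor at $x$ reads $z=\sum_j w_jB(|x-y_j|)$, summed over the other robots and the targets, with positions $y_j$ and strengths $w_j$. Here $B(d)=b(d^2)$, where $b$ is holomorphic on the open right half-plane, real on the positive axis, and $b(s)\to\infty$ as $s\downarrow0$.

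Examples are all laws $d^{-\alpha}e^{-\kappa d}$ with $\alpha>0$ and $\kappa\ge0$.

**Assumption 2.** Let $\ell=2\beta+4$ and $\Lambda=8n^2\ell$. The disks of radius $\Lambda$ around the targets are disjoint and lie in $F$. If there are no targets, $F$ contains some disk of radius $\Lambda$.

The second theorem uses the next assumption instead.

**Assumption 3.** Robots emit only the short-range signal. There is one target, at the origin, and it emits only the target-type signal. Its intensity is positive and strictly decreasing up to an influence distance $\beta_g$, and zero beyond it.

## III. Problem Formulation

**Problem 1 (Assumptions 1 and 2).** A configuration is *admissible* if all centers lie in $F$ and all robot–robot and robot–target distances are at least
$$a=\sqrt{\beta^2-1}>r^{\rm safe}.$$
It is *spaced* if these distances exceed $\beta+1$ and all centers are more than $1$ from the complement of $F$. In a spaced configuration every sensor is clear at every heading.

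A *plan* is a continuous $1$-periodic path $P(\tau)=(P_1(\tau),\dots,P_n(\tau))$ of spaced configurations. A constant plan is a pattern. Call a rigid motion a *symmetry* if it maps each target to a target of the same strength.

The swarm *realizes $P$ within $\varepsilon$* if there are a symmetry $g$, a numbering of the robots, and a nondecreasing unbounded sequence $\tau(T)$ with increments at most $\varepsilon$, such that
$$|c_i(T)-gP_i(\tau(T))|\le\varepsilon\qquad\text{for all }i\text{ and all large }T.$$
We seek a safe controller that realizes $P$ from every admissible start. It may depend on $P$, $\varepsilon$, the workspace and the target layout.

**Problem 2 (Assumption 3).** We are given $\varepsilon,\xi\in(0,1)$ and points $p_1,\dots,p_n$ with
$$r^{\rm safe}\le|p_i|\le R_P,\qquad |p_i-p_j|\ge\beta+1+2\varepsilon\quad(i\ne j).\tag{1}$$
The swarm *builds* this pattern if all robots halt permanently and, for some rotation $O$ about the target and some numbering, $|c_i-Op_i|\le\varepsilon$ for all $i$. We seek a safe controller that builds it in polynomial time with probability at least $1-\xi$.

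## IV. Approach

Both controllers treat a reading as a hypothesis about the robot's pose. The robot acts on the hypothesis, and the action determines its next reading. Sections IV-A to IV-C treat Problem 1, and Section IV-D treats Problem 2.

### A. Intensity Profiles

The *profile* of a robot is its intensity reading as a function of its heading, with all centers held fixed.

**Lemma IV.1.** *Let $f(\gamma)=w_0+\sum_{j=1}^Nw_jB(|e(\gamma)-y_j|)$, with real $w_j$ and $2\le|y_j|\le D$.*

1. *If the $y_j$ are distinct and $f\equiv0$, then all $w_j$ vanish.*
2. *If $f\not\equiv0$, its number of zeros on the circle is bounded in terms of $N$, $D$ and $B$.*

*Proof.* Write $y_j=e^{\lambda_j}e(\phi_j)$ with $\lambda_j>0$. Then
$$q_j(\gamma):=|e(\gamma)-y_j|^2=2e^{\lambda_j}\big(\cosh\lambda_j-\cos(\gamma-\phi_j)\big).$$
For (1), discard the terms with $w_j=0$. Suppose that some term with $j\ge1$ remains, and let $\lambda_1$ be the smallest remaining $\lambda_j$. On the strip $|\operatorname{Im}\gamma|<\lambda_1$ every $q_j$ has positive real part. So $f$ extends holomorphically to the strip and vanishes there.

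Let $\gamma=\phi_1+\mathrm iv$ with $v\uparrow\lambda_1$. Then $q_1\downarrow0$. Every other $q_j$ tends to a point of the open right half-plane, because $y_j\ne y_1$. Hence $|f|\to\infty$, a contradiction.

For (2), scale the weights into $[-1,1]$. The tuples $(e,w,y)$ at which $f=0$ form a compact semianalytic set. The fibers of a coordinate projection of such a set have a uniformly bounded number of connected components [16, Theorem 3.14]. Project to $(w,y)$, and note that a nonzero analytic function has isolated zeros. ∎

Thus no profile is constant, and a profile determines the relative positions and strengths of all sources. Let $L\ge1$ be an integer bound in part (2) when $N$ is twice the number of robots and targets.

### B. Frames and Test Headings

**Frames:** Let $\delta=\min(d_{\max},1/2)$. Take an integer $K\ge\max(2,1/\varepsilon)$ and waypoints $v_{i,k}$ near $P_i(k/K)$, with $k$ read modulo $K$.

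For $t=nk+j$ with $0\le j<n$, the *frame* $Q^t$ places robot $i$ at $v_{i,k+1}$ if $i\le j$, and at $v_{i,k}$ otherwise. There are $M=nK$ frames. Let $\psi_{i,k}$ be the direction from $v_{i,k}$ to $v_{i,k+1}$. The *move* of frame $t$ is the step of robot $j+1$, in direction $\psi_{j+1,k}$, that produces $Q^{t+1}$.

We take $K$ large and the waypoints close to the plan. Then each frame is spaced and within $\varepsilon/2$ of $P(k/K)$, and each move is shorter than $\delta$. For a constant plan we instead use one such frame and no moves, and set $M=1$ and $K=0$.

Let $f_{t,i}$ be the profile of robot $i$ in $Q^t$. After a small perturbation of the waypoints, the following hold.

- **(G1)** Different pairs of waypoints are at different, nonzero distances.
- **(G2)** The numbers $f_{t,i}(\psi_{i,k})$ are distinct for distinct triples $(t,i,k)$.

Both conditions are open, and (G1) is clearly dense. For (G2), compare two triples, with robots $i,i'$ and sensor positions $S,S'$.

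Suppose first that they have the same robot, the same current waypoint and the same $k$. Then their frames differ in a waypoint $v$ of another robot, and only one of the two readings depends on $v$.

Otherwise $S-S'$ is a nonzero analytic function on the connected set of tuples of distinct waypoints. So we may assume $S\ne S'$. Since $n\ge3$, we can let $v$ be the waypoint in the first frame of a robot other than $i$ and $i'$.

In both cases, as a function of $v$, the difference of the readings is a constant plus $B(|S-v|)$, possibly minus $B(|S'-v|)$ with $S'\ne S$. It is analytic away from $S,S'$ and unbounded near $S$. Hence it vanishes on no open set, and (G2) is dense.

By (G1), a rigid motion that maps the point set $Q^t$ onto $Q^{t'}$ maps each pair of its points to the same pair. Since $n\ge3$, the motion is the identity and $t=t'$.

**Test headings:** Put
$$J=2LMn+1,\qquad m=J^2+J(K+1)+LM.$$
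Choose disjoint sets $A_1,\dots,A_n$ of $m$ headings each, and let $A_i^+=A_i\cup\{\psi_{i,k}\}_k$. We require two properties.

- **(H1)** Ordered pairs of distinct headings in $\bigcup_iA_i$ have distinct differences modulo $2\pi$. That is, the union is a Sidon set [17].
- **(H2)** The numbers $f_{t,i}(\alpha)$ with $\alpha\in A_i^+$ are distinct for distinct triples $(t,i,\alpha)$.

The profiles are analytic and nonconstant, and $f_{t,i}\not\equiv f_{t',i}$ for $t\ne t'$ by (G2). So the headings can be chosen one at a time, each avoiding finitely many values.

We call the triples in (H2) *entries*, and write $H$ for the set of their values. Then $|H|\le Mn(m+K)$.

### C. Control for Each Robot

The tolerance $\eta$ is fixed in Section V-C, and is less than half the smallest gap in $H$. A reading *matches* the entry $(t,i,\alpha)$ if the sensor is clear and $|z-f_{t,i}(\alpha)|\le\eta$. A reading that matches no entry is a *mismatch*.

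> **Algorithm 1: Realizing a plan**
>
> 1. If the reading matches $(t,i,\alpha)$:
>    - If the move of frame $t$ belongs to robot $i$ and has direction $\alpha$, then with probability $1/2$ step forward by its length.
>    - If no step is taken, draw $\alpha'$ uniformly from $A_i^+$ and turn by $\alpha'-\alpha$.
> 2. On a mismatch, do each of the following with probability $1/3$:
>    - wait;
>    - turn by a uniform angle;
>    - step by a uniform length in $(0,\delta)$ if the sensor is clear, and otherwise wait.

The indices $t$ and $i$ come from the current reading and are not stored. Every reading gives the robot a positive probability of keeping its pose.

### D. Control Around a Target

Under Assumption 3, the reading gives the distance $s$ from the sensor to the target whenever $s<\beta_g$. We set $s=\infty$ when $z=0$. Robots search outside a circle of radius $R$, enter it one at a time, and then follow a script. Put
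$$k_0=\lceil\beta\rceil+3,\qquad \phi_0=\frac1{8(\beta+k_0)},\qquad K_0=\Big\lceil\frac3{1-\cos\phi_0}\Big\rceil,\qquad\lambda=\frac1{K_0},$$
$$R=R_P+2(\beta+k_0)^2,\qquad R'=R-k_0,\qquad h=\Big(\frac{\varepsilon}{5nR}\Big)^2.$$
Sort the $p_k$ by radius, and push $p_k$ outward by $k\varepsilon/(2n)$. From now on $p_k$ denotes the shifted point, and $\rho_k=|p_k|$. Then
$$\rho_{k+1}\ge\rho_k+2h,\quad \rho_1\ge r^{\rm safe}+h,\quad R'\ge\rho_n+\beta+4,\quad|p_i-p_j|\ge\beta+1+\varepsilon.\tag{2}$$
It suffices to build the shifted pattern within $\varepsilon/2$.

**The script:** The robot starts at radius $R$, facing the target. It takes $k_0$ unit steps to the circle of radius $R'$. Let $U$ be a set of $O(R/h)$ unit vectors that comes within $h/(4R)$ of every unit vector. For each level $k=n-1,\dots,1$ in turn, and each $u\in U$, the robot does the following.

1. It travels along the circle to $R'u$, and then radially inward to $(\rho_k+\beta+1-h)u$.
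2. It reads the bit there, with its sensor at $(\rho_k+\beta-h)u$. We call this a *probe*. It then returns to $R'u$.
3. If the probe was clear, it goes on to the next probe. Otherwise it travels along the circle through the angle $\arg p_{k+1}-\arg p_k$, descends radially to radius $\rho_{k+1}$, and halts.

If all probes are clear, the robot descends to radius $\rho_1$ and halts.

After the first $k_0$ steps, we divide all travel into straight steps of length between $1/4$ and $1/2$, each preceded by a turn. A short arc is first lengthened by a full circuit. The script is a tree, whose *nodes* are the poses before and after commands. It branches at the probes, and repeated visits to a pose are separate nodes. It has $V=O(nR^2/h)$ nodes.

**Making the nodes recognizable:** Let $\mu=h/200$ and $\nu=\mu^2/(72RV)$. We move each waypoint after the first $k_0$ steps by at most $\mu$, so that the values of $s$ at different nodes differ by at least $3\nu$.

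Work outward from the root. Suppose that the waypoint $w$ has been fixed, and write the next one as $w+d\,e(\phi)$. Let $\phi$ and $d$ each vary over an interval of length $\mu$, centered at the values that lead to the unperturbed waypoint.

At departure, $s^2=|w|^2+1+2|w|\cos(\phi-\arg w)$. As $\phi$ varies, this covers an interval of length at least $\mu^2/5$. At arrival, $s^2=|w+(1+d)e(\phi)|^2$ is a monic quadratic in $d$, so it covers an interval of length at least $\mu^2/4$.

We can therefore choose $\phi$, and then $d$, so that each new value of $s^2$ is at least $\mu^2/(12V)$ from all earlier ones. Since $s\le R$, this gives the required gaps. Steps have length at least $1/4$, so the perturbation moves each sensor position by at most $17\mu$. Every node except the root has $s\le R-2$.

**The search:** Let $\eta=\min(\nu^2/(4R^2),\lambda/2)$, and define
$$I_k=[R+k(1-2\lambda),\;R+k(1-\lambda)+\eta],\qquad\mathcal S=\{\infty\}\cup\bigcup_{k\ge0}I_k.$$
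Consecutive intervals overlap for $k\ge K_0$, so $\mathcal S\supset[R+K_0,\infty]$.

> **Algorithm 2: Building a pattern around a target**
>
> 1. If $s<R-1$, execute the command of the node whose value is within $\nu$ of $s$. Wait if there is no such node, or if the command is a step and the sensor is not clear.
> 2. If $s\ge R-1$, turn by a uniform angle with probability $1-q$. With probability $q$, make an *attempt*: take a unit step if the sensor is clear and $s\in\mathcal S\cup[R-1,R-1+2\eta]$, and otherwise wait.

The probability $q$ is fixed in Section V-D. A unit step puts the center exactly where the sensor was, so attempts resemble the hard-disk moves of [18]. A robot *enters* when it steps with $s\in[R-1,R-1+2\eta]$. Until then it is a *searcher*.

## V. Safety and Liveness Guarantees

### A. Safety: Collision avoidance

**Lemma V.1.** *Suppose that robots start in $F$ and step only when clear. Then they stay in $F$. Two robots, at least one of which steps, remain at least $\beta-1$ apart during that time step. Under Assumption 1, steps of length at most $1/2$ preserve admissibility.*

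*Proof.* The first claim follows from convexity.

Consider two robots with unit headings $e,e'$, and let $w$ be the vector from the first to the second. Suppose that they have travelled distances $d\ge d'$, with $d>0$. The first is within $1-d$ of its old sensor position, which was at least $\beta$ from the second's old center. So their distance is at least $\beta-(1-d)-d'\ge\beta-1$.

A clear sensor gives $|w-e|\ge\beta$, that is, $-2w\cdot e\ge a^2-|w|^2$. If $d'>0$, then likewise $2w\cdot e'\ge a^2-|w|^2$. Hence
$$|w-de+d'e'|^2-a^2\ge(1-d-d')(|w|^2-a^2).\tag{3}$$
The right side is nonnegative if $|w|\ge a$ and $d,d'\le1/2$. A target is the case $d'=0$. ∎

Inequality (3) is a barrier certificate of the kind used in [19]. Here one bit enforces it for all neighbors at once.

### B. Absence of deadlocks

This subsection uses Assumptions 1 and 2. We must exclude both physical jams and wrong configurations that satisfy the table.

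Call a step *strict* if its length lies in $(0,\delta)$ and, at departure, the sensor is in the interior of $F$ and more than $\beta$ from all other sources. Strictness survives small perturbations.

**Lemma V.2.** *Let $X$ be admissible and $Q$ spaced. There is a finite sequence of strict steps, taken one robot at a time with freely chosen headings, from $X$ to a renumbering of $Q$. At some intermediate moment, every robot has already moved and will move again. If all robot–robot and robot–target distances in $X$ exceed $\beta+1$, the first mover can be prescribed.*

*Proof.* Let $\Delta$ be one of the disks in Assumption 2, with center $o$.

*Spreading.* Link two robots if they are within $3n\ell$, and treat the connected groups one after another. A group has diameter at most $3n(n-1)\ell$. Its $k$-th mover will travel a distance $(n-k+1)\ell$ in a straight line. Different groups therefore stay at least $\ell$ apart.

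Suppose that a group has a member within $2n\ell$ of a target. Move its members radially away from that target, in order of decreasing distance from it. They stay within $\Lambda/2$ of the target.

For any other group, choose a unit vector $e$ such that the members $x$ have distinct heights $x\cdot e$, and $x+te$ is interior to $F$ for $0<t\le n\ell+1$. If some member is within $\Lambda/2$ of $o$, any generic $e$ works. Otherwise take a generic $e$ close to the direction from one member $x_0$ to $o$. Then $x+|o-x_0|e$ lies well inside $\Delta$ for each member $x$, and convexity applies. Move the members along $e$, in order of decreasing height. They stay at least $\ell$ from all targets.

In both cases, consider a mover at $x$ with heading vector $e$. Members that have already moved are at least $\ell$ away. Every unmoved member $y$, and the nearby target if there is one, satisfies $(y-x)\cdot e<0$. So its distance from the mover increases, and
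$$|y-x-e|^2>a^2+1=\beta^2.$$
The motion can thus be divided into strict steps. It ends in a configuration $X'$ in which all distances are at least $\ell$. Construct $Q'$ from $Q$ in the same way.

*Parking.* Choose $n$ sites in $\Delta$ that are at least $\ell$ from each other, from $o$, from $\partial\Delta$, and from all robots of $X'$ and $Q'$. They exist by area, since $(\Lambda-\ell)^2>(3n+1)\ell^2$.

Starting from $X'$, fill the sites one at a time. Send to each site the nearest unparked robot $x$, along a segment. Let $x'$ be a point of this segment and $y$ another unparked robot. Then $|y-x'|\ge\ell-|x-x'|$. Also $|y-x'|\ge|x-x'|$, because $y$ is no closer to the site than $x$ is. So $|y-x'|\ge\ell/2=\beta+2$.

Detour around targets and filled sites along circles of radius $\ell/2$. These circles are at least $\ell/2$ from all other sources and from $\partial F$, so we may replace the arcs by fine polygons. On the straight parts, the sensor is interior to $F$ by convexity. This gives strict steps from $X'$ to the sites. Do the same from $Q'$.

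*Reversal.* Every configuration on the route from $Q$ to the sites is spaced. For the distances between sources this follows from the bounds above. For the wall it follows because the distance to $\partial F$ is concave on $F$. That route can therefore be reversed by strict steps, and we append the reversal to the route from $X$. The required intermediate moment is the one at which all robots are parked.

For the last assertion, first let the prescribed robot take a short strict step, and then apply the construction. Such a step exists because no source blocks the robot and $F$ is convex and contains $\Delta$. ∎

A *copy* of a frame is its image under a symmetry. A robot is *locked* if, for some entry $(t,i,\alpha)$, a symmetry maps $Q^t$ onto the current configuration and maps the pose $(Q_i^t,\alpha)$ to that robot's pose.

If a robot's exact intensity is $f_{t,i}(\alpha)$, a *table turn* is a turn by $\alpha'-\alpha$ with $\alpha'\in A_i^+$.

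**Lemma V.3.** *In an admissible configuration, a robot that is not locked can reach an intensity outside $H$ by finitely many table turns.*

*Proof.* Let $f$ be the robot's profile and $\gamma_0$ its heading. Let $\Gamma$ be the set of headings reachable by table turns, including $\gamma_0$. Suppose that $f(\Gamma)\subset H$. We show that the robot is locked. By Lemma IV.1,
$$|\Gamma|\le L|H|\le LMn(m+K)\le(J-1)m.\tag{4}$$

Each $\gamma\in\Gamma$ has a unique entry $(t,i,\alpha)$ with value $f(\gamma)$. Call $(\gamma-\alpha,i)$ the *claim* of $\gamma$. If $(\theta,i)$ is a claim, then $\theta+A_i\subset\Gamma$.

For different claims, the sets $\theta+A_i$ and $\theta'+A_{i'}$ share at most one point. If $\theta\ne\theta'$, this follows from (H1). If $\theta=\theta'$, the sets are disjoint. So $J$ different claims would give
$$|\Gamma|\ge Jm-\binom J2>(J-1)m,$$
contrary to (4). There are thus fewer than $J$ claims.

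Let $(\theta,i)$ be the claim of $\gamma_0$. A heading with a different claim $(\theta',i')$ lies in $\theta'+A_{i'}^+$, and this set meets $\theta+A_i$ in at most $K+1$ points. Hence at least $m-J(K+1)>LM$ headings of $\theta+A_i$ have the claim $(\theta,i)$.

Each such heading $\theta+\alpha$ satisfies $f(\theta+\alpha)=f_{t,i}(\alpha)$ for some $t$. One value of $t$ occurs more than $L$ times. Part (2) of Lemma IV.1 then gives $f(\theta+\cdot)\equiv f_{t,i}$.

Let $g$ be the rigid motion with rotation angle $\theta$ that maps $Q_i^t$ to the robot's center. By part (1), $g$ maps the other sources of frame $t$ to the other actual sources, and preserves their strengths. Only robots have strength $1$, so $g$ is a symmetry and maps $Q^t$ onto the configuration. Finally $\gamma_0-\theta\in A_i^+$, so the robot is locked. ∎

### C. Liveness: Realizing every plan

**Theorem V.4.** *Let Assumptions 1 and 2 hold, with $n\ge3$ and $d_{\max}>0$. For every plan $P$ and every $\varepsilon>0$, there is a tolerance $\eta>0$ for which Algorithm 1 has the following property.*

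*Start from any admissible configuration, with any headings. Allow any scheduler with finite $W$, and let it add an error of size at most $\eta/2$ to each intensity reading. Then the configuration always remains admissible, and the swarm almost surely realizes $P$ within $\varepsilon$. If $P$ is constant, the positions almost surely stop changing.*

*Proof.* Safety is Lemma V.1. A *state* consists of an admissible configuration and all headings. The state space is compact.

*Step 1: States near the plan.* For a rigid motion $u$, put $\|u\|=\max_{x\in F}|ux-x|$. Let $\mathcal L_\sigma$ be the set of states in which, after renumbering, each robot $i$ has pose
$$g\,u_i\,(Q_i^t,\alpha_i),\qquad \alpha_i\in A_i^+,\quad\|u_i\|<\sigma,\tag{5}$$
for a common frame $t$ and a common symmetry $g$. This set is open in the state space.

There is a constant $C_0$ such that, for $\sigma\le1/4$, the profile of robot $i$ in (5) is uniformly within $C_0\sigma$ of $f_{t,i}$, after shifting the angle by the rotation of $gu_i$. In particular, its intensity is within $C_0\sigma$ of $f_{t,i}(\alpha_i)$.

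Fix $\sigma\le\min(1/4,\varepsilon/2)$ so small that:

- $3C_0\sigma$ is less than the smallest gap in $H$;
- for all $t,i$, the set $\{\gamma:\operatorname{dist}(f_{t,i}(\gamma),H)\le3C_0\sigma\}$ has measure at most $\pi$.

The second requirement can be met because $f_{t,i}^{-1}(H)$ is finite. We will take $\eta\le C_0\sigma$.

In a state (5), robot $i$ can then match only the entry $(t,i,\alpha_i)$. Commands commute with rigid motions, and each frame has only one mover. So if all active robots match, the next state has the form (5) with the same $g$ and $u_i$, and with frame $t$ or $t+1$.

Let $\mathcal C\subset\mathcal L_\sigma$ consist of the states (5) with $g$ the identity and $\|u_i\|<\sigma_0$. Here $\sigma_0>0$ is so small that $C_0\sigma_0\le\eta/2$ and all these states are spaced. In $\mathcal C$ every reading matches, so the swarm never leaves $\mathcal C$.

*Step 2: Reaching $\mathcal C$.* We show that $\eta$ can be chosen with the following property. From any state outside $\mathcal L_\sigma$, and after any history, the swarm reaches $\mathcal C$ within a bounded time with probability bounded below.

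Fix a state $\omega\notin\mathcal L_\sigma$. Some robot in it is not locked. Otherwise, by (G1), all robots would be locked to the same frame by the same symmetry, and $\omega$ would lie in $\mathcal L_\sigma$.

Take a route $X_0,\dots,X_N$ from the configuration of $\omega$ to $Q^0$, as in Lemma V.2. If $X_0$ is a copy of a frame, let an unlocked robot move first. If it is not, no robot is locked.

Call the positions of a robot on the route *intermediate*, except for its first and last. Perturb the intermediate positions, keeping all steps strict, so that the following hold.

- **(R1)** None of $X_1,\dots,X_{N-1}$ is a copy of a frame.
- **(R2)** The mover's intensity at the departure of each step is outside $H$. So is each robot's intensity in $X_N$ at the heading of its last step.

These conditions are open, and we check that each is dense. Each of $X_1,\dots,X_{N-1}$ contains an intermediate position. Varying it creates a distance that occurs in no frame, which gives (R1). Each step has an intermediate endpoint. Varying the end of a step changes the heading at a fixed center, and profiles are nonconstant. Varying its start, with the end fixed, moves the departure sensor over an open set, on which the analytic field of the other sources is nonconstant. It also changes the arrival heading. This gives (R2).

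Consider the mover of step $j$ in the configuration $X_{j-1}$. Give it its heading in $\omega$ if $j=1$, and an arbitrary heading otherwise. It is not locked. By Lemma V.3, a finite sequence of table turns takes it to an intensity outside $H$.

Now perturb the positions and this heading slightly, and let $\eta$ be small. A robot that tries the same sequence obtains at each stage either the same entry or a mismatch. At the end it obtains a mismatch. Since the circle of headings is compact, the permitted perturbation, the bound on $\eta$ and the length of the sequence can be chosen uniformly.

It follows that there are a neighborhood $U_\omega$ of $\omega$ and a number $\eta_\omega>0$ such that the following execution is available from $U_\omega$ whenever $\eta\le\eta_\omega$. For each step of the route in turn, all other robots keep their poses while the mover does three things.

1. It makes the table turns above until it has a mismatch.
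2. It uses that mismatch to turn almost exactly toward its next position on the route.
3. It steps almost exactly to that position. This is permitted because the step is strict and, by (R2), the reading is again a mismatch.

At the end, (R2) gives each robot a mismatch, which it uses to turn almost exactly to one of its test headings. With fine enough accuracy, the resulting state lies in $\mathcal C$.

This execution consists of a bounded number of actions, each within $W$ time steps of the previous one. Every required random choice, including keeping a pose, has probability bounded below whatever the errors are.

Finitely many sets $U_\omega$ cover the compact complement of $\mathcal L_\sigma$. Take $\eta$ to be the minimum of $C_0\sigma$ and the corresponding $\eta_\omega$. It does not depend on $W$.

*Step 3: Conclusion.* By Step 2 and the conditional Borel–Cantelli lemma, the state is almost surely outside $\mathcal L_\sigma$ only finitely often.

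Suppose that an active robot has a mismatch in a state of $\mathcal L_\sigma$. With probability bounded below, the others keep their poses and this robot turns to a heading whose intensity is more than $2C_0\sigma$ from $H$. The state then leaves $\mathcal L_\sigma$. So almost surely there are only finitely many mismatches.

From some time on, therefore, (5) holds with fixed $g$ and $u_i$, and the frames advance in order. In any two successive activations, the mover has probability bounded below of turning to its direction and then stepping. So the frames advance forever, unless the plan is constant, in which case no robot steps again. Each robot is within $\sigma+\varepsilon/2\le\varepsilon$ of its place in the plan, transformed by $g$. For a nonconstant plan take $\tau=\lfloor t/n\rfloor/K$, counting frames without reduction modulo $M$. ∎

### D. Liveness: Building patterns in polynomial time

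Throughout this subsection, Assumption 3 holds, $d_{\max}=1$, and execution is synchronous and noiseless. The disk of radius $R+K_0+2$ around the target lies in $F$ and in the influence region, and initially contains no robot. The robots start in $F$, at least $\beta$ apart.

**Lemma V.5.** *Under Algorithm 2, the distance from a searcher's center to the target always lies in $\mathcal S$. A robot that enters follows a rotated copy of the script, possibly with pauses. Its center and sensor are within $h/8$ of their unperturbed positions at each node.*

*Proof.* The first claim holds because a unit step makes the center's radius equal to the previous value of $s$. So searchers have $|c|\ge R$ and $s\ge R-1$, and never read the value of a non-root node.

For a robot with heading vector $e$, the relation $s=|c+e|$ gives
$$|c+Re|^2=R\big(s^2-(R-1)^2\big)-(R-1)\big(|c|^2-R^2\big).\tag{6}$$
At entry the right side is at most $4R^2\eta\le\nu^2$. The pose is therefore a rotated root pose, translated by at most $\nu$.

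Commands preserve this translation. Each later value of $s$ is thus within $\nu$ of the correct node's value and of no other. The total error is at most $17\mu+\nu\le h/8$. ∎

**Lemma V.6.** *Let $r=|c|\ge R$, $|y|\ge r-1/8$ and $|y-c|\ge\beta$. Let $e$ be a unit vector within angle $\phi_0$ of $u=-c/r$. Then $|y-c-ke|\ge\beta$ for $k=1,\dots,k_0$.*

*Proof.* Put $w=y-c$. We may assume $|w|\le\beta+k_0$. Then
$$w\cdot u=\frac{r^2-|y|^2+|w|^2}{2r}\le\frac18+\frac14.\tag{7}$$
So $w\cdot e\le3/8+|w|\phi_0\le1/2$, and $|w-ke|^2\ge\beta^2-k+k^2\ge\beta^2$. ∎

We first analyze a *serial process*. In each round, one of the $n$ robots is chosen uniformly. If it is a searcher, it makes an attempt with a fresh uniform heading. If it enters, it runs its script before the next round. Searchers remain at least $\beta$ apart in this process, since each step lands at a clear sensor position.

**Lemma V.7.** *In the serial process, an entering robot halts within $V$ time steps. After $n$ entries, the shifted pattern is built within $\varepsilon/2$.*

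*Proof.* We show by induction that the $i$-th robot halts within $h/8$ of $\rho_iu_i$, where $u_i$ is a unit vector with
$$|u_i-Op_i/\rho_i|\le2(i-1)\sqrt h.\tag{8}$$
The rotation $O$ is defined by the first robot. Its error and those of the later robots are then at most $2nR\sqrt h+h/8\le\varepsilon/2$.

Suppose that $j$ robots have halted and another enters. By (6), Lemma V.6 applies, so no searcher blocks its first $k_0$ steps. Afterward its sensor stays within radius $R-\beta$, out of range of all searchers. By (2), the halted robots do not block these first steps or the travel along the circle of radius $R'$.

A comparison of radii, using (2), shows three further facts. All probes at levels above $j$ are clear. Only robot $j$ can be detected at level $j$. No step toward or away from a probe of level at least $j$ is blocked, since its departure sensor is at least $1/4$ farther out than the probe, up to the error $h/8$.

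If $j=0$, the robot descends to radius $\rho_1$, as required. Let $j\ge1$. Some probe direction at level $j$ is within $h/(4R)$ of $u_j$. There the sensor would be within $\beta-h+h/4+h/4<\beta$ of robot $j$. So a detection occurs at level $j$.

Let $u$ be the direction of the first such detection. Then
$$(\beta-h)^2+\rho_j(\rho_j+\beta-h)|u-u_j|^2=|(\rho_j+\beta-h)u-\rho_ju_j|^2<(\beta+h/4)^2.$$
Since $\rho_j(\rho_j+\beta-h)\ge\beta$, this gives $|u-u_j|\le2\sqrt h$. Rotating $u$ by $\arg p_{j+1}-\arg p_j$ gives a direction $u_{j+1}$ that satisfies (8).

During the final descent, the center is within $\varepsilon/2$ of a point $t\,Op_{j+1}$ with $t\ge1$. For $i\le j$ we have $\rho_i\le\rho_{j+1}$, and so
$$|tp_{j+1}-p_i|\ge|p_{j+1}-p_i|\ge\beta+1+\varepsilon.$$
The center thus stays at least $\beta+1$ from each halted robot. The descent is never blocked, which completes the induction. ∎

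**Lemma V.8.** *There is a constant $\kappa$, depending only on $\beta$, with the following property. At any round of the serial process in which a searcher remains, the expected number of rounds until the next entry is at most*
$$N_0=\big(\pi nD^{2\kappa+3}+2K_0+1\big)(2\pi n/\eta)^{2K_0+1}.$$

*Proof.* Call a searcher nearest to the target the *leader*. Let $c$ be its center, $r=|c|$ and $u=-c/r$. The *cone* is the set of headings within $\phi_0$ of $u$. By Lemma V.6, no robot blocks a heading in the cone.

*The case $r>R+K_0+1$.* Here the leader steps at every clear heading. Let $A$ be the set of clear heading vectors $e$, and let $G$ be its intersection with the cone. Probabilities and expectations below refer to a uniform heading. Headings within angle $1/D$ of $u$ point at the unit disk around the target, so by convexity $\Pr(G)\ge1/(\pi D)$. We claim that
$$\mathbb E\big[(2r\,e\cdot u-1)\mathbf 1_A\big]\ge-C_1\Pr(G),\tag{9}$$
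where $C_1$ depends only on $\beta$.

Let $e^*=e-2(e\cdot u)u$. Call an arc $\{e:e\cdot v>t\}$ *outward* if $v\cdot u\le0$. If an outward arc contains a heading $e$ with $e\cdot u>0$, it also contains $e^*$. Therefore $e\cdot u$ has nonnegative integral over the complement of any union of outward arcs.

The wall blocks a union of outward arcs, each at most a half-circle. Indeed, a supporting half-plane $x\cdot v\le t$ of $F$, with $|v|=1$, has $t>1$. It blocks the arc $e\cdot v>t-c\cdot v\ge0$, which is nonempty only if $c\cdot v>0$.

A bounded number of searchers lie within $\beta+1$ of the leader. They have radius at least $r$. By the identity in (7), the arc that each of them blocks becomes outward after a rotation by $O(1/r)$. Hence $\mathbb E[(e\cdot u)\mathbf 1_A]\ge-O(1/r)$, with a constant depending only on $\beta$. If the wall leaves one half of the cone unblocked, then $\Pr(G)\ge\phi_0/(2\pi)$, and (9) follows.

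Otherwise, an outward wall arc meets each half of the cone. These two arcs cover all headings whose angle from $u$ is between $\phi_0$ and $\pi-\phi_0$. Within the cone only the wall blocks, so $A\subset G\cup G^*$. Then $\mathbb E[(e\cdot u)\mathbf 1_A]\ge0$ and $\Pr(A)\le2\Pr(G)$. This proves (9).

Write $|c+e|^2=r^2(1+\zeta)$, where $\zeta=(1-2r\,e\cdot u)/r^2$. On $G$ we have $\zeta\le-1/r$. Taylor's theorem gives
$$(1+\zeta)^{-\kappa}-1\ge-\kappa\zeta+\tfrac12\kappa^2\zeta^2\,\mathbf 1_{\zeta<0}.$$
Take $\kappa=2C_1+2$. By (9), an attempt by the leader increases $|c|^{-2\kappa}$ in expectation by at least
$$r^{-2\kappa-2}\Pr(G)\big(\kappa^2/2-\kappa C_1\big)\ge D^{-2\kappa-3}/\pi.$$

The maximum of $|c|^{-2\kappa}$ over all searchers gains at least as much. It does not decrease when another robot is chosen, and it lies in $(0,1]$. By optional stopping, $r\le R+K_0+1$ holds after at most $\pi nD^{2\kappa+3}$ rounds in expectation.

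*The case $r\le R+K_0+1$.* Now $r\in I_k$ for some $k\le2K_0$.

If $k\ge1$, write $r=R+kd+\theta\eta$ with $d\in[1-2\lambda,1-\lambda]$ and $\theta\in[0,1]$. The interval of length $\eta$ that starts at $R+(k-1)d$ lies in $I_{k-1}$. Reaching any radius in it requires a decrease between $1-3\lambda$ and $1$.

As the heading's angle from $u$ grows from $0$ to $\phi_0$, the decrease goes from $1$ to at most $\cos\phi_0\le1-3\lambda$. It is $1$-Lipschitz in the angle. So with probability at least $\eta/(2\pi n)$, the next round takes the leader into $I_{k-1}$, and it remains the leader.

If $k=0$, any heading within angle $\eta$ of $u$ makes the leader enter. An entry therefore occurs within $2K_0+1$ rounds with probability at least $(\eta/(2\pi n))^{2K_0+1}$. Repeating the two cases until this happens gives the bound. ∎

**Theorem V.9.** *There is a constant $C$, depending only on $\beta$, for which the following holds. Let Assumption 3 hold, with synchronous noiseless execution and $d_{\max}=1$. Let $\varepsilon,\xi\in(0,1)$, and let the pattern satisfy (1). Suppose that:*

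1. *the disk of radius $R_P+C$ around the target lies in $F$ and in the influence region;*
2. *the $n$ robots start in $F$, outside this disk and at least $\beta$ apart, with any headings.*

*Then Algorithm 2, for a suitable $q$ independent of the start, always keeps the safe distances. With probability at least $1-\xi$, it builds the pattern within $(nD/(\varepsilon\xi))^C$ time steps.*

*Proof.* Take $C\ge2(\beta+k_0)^2+K_0+2$, so that the standing conditions of this subsection hold. Lemma V.1 gives safety between robots and from the wall. Lemma V.5 and (2) give safety from the target. Neither argument needs the execution to be serial.

By Lemma V.8 and Markov's inequality, the serial process finishes within $N=\lceil3nN_0/\xi\rceil$ rounds, except with probability $\xi/3$. Put
$$q=\frac{\xi}{3n(N+1)(V+1)}.$$
Give every robot a coin with success probability $q$ at every time step. Searchers use their coins to decide on attempts, and the other robots ignore theirs. Call a time *marked* if some coin succeeds.

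By a union bound, the following event fails with probability at most $\xi/3$: the first time step is unmarked, and each of the first $N$ marked times has exactly one success and is followed by $V$ unmarked times.

Conditional on this event, the successful robots are independent and uniform. Each attempt uses a uniform heading drawn in the preceding time step. By Lemma V.7, each entering robot halts before the next attempt. So the first $N$ marked times reproduce the serial process.

The $N$-th marked time has mean at most $N/q$. It exceeds $3N/(q\xi)$ with probability at most $\xi/3$. Hence the pattern is built by time $3N/(q\xi)+V$ with probability at least $1-\xi$.

Finally, $R\le D$, and $\kappa$ and $K_0$ depend only on $\beta$. So $V$, $1/\eta$, $N$ and $1/q$ are bounded by powers of $nD/(\varepsilon\xi)$ with exponents depending only on $\beta$. Enlarging $C$ completes the proof. ∎

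## VI. Analysis of Swarm Behavior

We now discuss what the guarantees imply and where they stop. We report no simulations.

**Encapsulation without a shut-off signal:** The bound $n_0$ in [1] is the number of robots that fit on the outer circle of the encapsulation ring at spacing $\beta+1$. For any quota below $n_0$, a regular polygon just inside that circle has spacing greater than $\beta+1$. Theorem V.9 therefore gives encapsulation in polynomial time, by a target that neither counts robots nor stops them. Surplus robots can be assigned places farther out.

Theorem V.4 gives exact quotas at several targets whenever the corresponding pattern is spaced. Here the table encodes the target layout, and targets with different quotas should have different strengths. Our conditions $\beta\ge r^{\rm safe}+1$ and, in Theorem V.9, $d_{\max}=1$ lie outside the parameter ranges of [1].

**Effect of the long-range signal:** Self-stabilization to fixed positions is impossible under Assumption 3, for any number of sensors. Take a pattern of at least two robots as in Theorem V.9. Suppose that synchronous robots almost surely come to fixed positions within $\varepsilon$ of it, from every well-separated start.

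Then there is a state near the pattern from which, with positive probability, no robot ever steps. Rotate one robot about the target through a small fixed angle. No reading changes at any heading, so the new state has the same property. For small enough $\varepsilon$, it is not within $\varepsilon$ of any rotated copy of the pattern. This is a contradiction.

**Effect of noise and asynchrony:** Theorem V.4 tolerates bounded asynchrony and adversarial intensity errors. Its tolerance comes from compactness and may be extremely small. Theorem V.9 is proved only for synchronous, noiseless execution. Both theorems assume exact actuation and a correct proximity bit.

**Effect of the number of robots:** Algorithm 1 waits for all robots to be placed correctly at the same time. We expect this to take at least exponential time in $n$, so Theorem V.4 is a statement about what is possible. Algorithm 2 has polynomial running time and a table of polynomial size, although the exponent in our bound is large. It needs no bound on crowding beyond the initial separation $\beta$.

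## VII. Conclusion

Under the spacing and room conditions above, summed signals and the lack of memory do not limit the shapes that a swarm can be guaranteed to form. With a long-range emitter, one sensor suffices for almost sure self-stabilization to any spaced pattern or periodic motion, to any accuracy. With only short-range robot signals, one sensor suffices for synchronous robots to build any spaced pattern around a target in polynomial time, with high probability. It remains open whether one controller can be both self-stabilizing and polynomial-time, and whether periodic motions can be sustained under persistent actuation errors.

## References

[1] H. Sinhmar and H. Kress-Gazit, "Decentralized control of minimalistic robotic swarms for guaranteed target encapsulation," *IROS*, 2022. arXiv:2212.08984.

[2] H. Sinhmar and H. Kress-Gazit, "Guaranteed encapsulation of targets with unknown motion by a minimalist robotic swarm," *IEEE Trans. Robotics*, vol. 40, 2024.

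[3] H. Sinhmar and H. Kress-Gazit, "Multi-source encapsulation with guaranteed convergence using minimalist robots," arXiv:2404.19138, 2024.

[4] M. Gauci, J. Chen, W. Li, T. J. Dodd, and R. Groß, "Self-organized aggregation without computation," *Int. J. Robotics Research*, vol. 33, 2014.

[5] R. Steinberg and K. Solovey, "Impossibility of self-organized aggregation without computation," arXiv:2501.00390.

[6] I. Suzuki and M. Yamashita, "Distributed anonymous mobile robots: Formation of geometric patterns," *SIAM J. Computing*, vol. 28, 1999.

[7] Q. Bramas and S. Tixeuil, "Probabilistic asynchronous arbitrary pattern formation," arXiv:1508.03714, 2015.

[8] C. Hahn, J. Harbig, and P. Kling, "Forming large patterns with local robots in the OBLOT model," *SAND*, 2024. arXiv:2404.02771.

[9] Y. Kojima, S. Tixeuil, and Y. Yamauchi, "Hardwired pattern formation by mobile robots with common unit distance," arXiv:2606.22386, 2026.

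[10] S. Das, P. Flocchini, N. Santoro, and M. Yamashita, "Forming sequences of geometric patterns with oblivious mobile robots," *Distributed Computing*, vol. 28, 2015.

[11] C. Feletti et al., "Universal dancing by luminous robots under sequential schedulers," arXiv:2508.15484, 2025.

[12] M. Rubenstein, A. Cornejo, and R. Nagpal, "Programmable self-assembly in a thousand-robot swarm," *Science*, vol. 345, 2014.

[13] K. Y. Chin, T. Meng, Z. Chen, D. Bassett, and Y. Ivanov, "Huddle: Parallel shape assembly using decentralized, minimalistic robots," arXiv:2603.17768, 2026.

[14] M. Coppola, J. Guo, E. K. A. Gill, and G. C. H. E. de Croon, "Provable emergent pattern formation by a swarm of anonymous, homogeneous, non-communicating, reactive robots with limited relative sensing and no global knowledge or positioning," arXiv:1804.06827, 2018.

[15] G. A. Di Luna, P. Flocchini, N. Santoro, G. Viglietta, and M. Yamashita, "Meeting in a polygon by anonymous oblivious robots," arXiv:1705.00324, 2017.

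[16] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHÉS*, vol. 67, 1988.

[17] P. Erdős and P. Turán, "On a problem of Sidon in additive number theory, and on some related problems," *J. London Math. Soc.*, vol. 16, 1941.

[18] N. Metropolis, A. W. Rosenbluth, M. N. Rosenbluth, A. H. Teller, and E. Teller, "Equation of state calculations by fast computing machines," *J. Chemical Physics*, vol. 21, 1953.

[19] L. Wang, A. D. Ames, and M. Egerstedt, "Safety barrier certificates for collisions-free multirobot systems," *IEEE Trans. Robotics*, vol. 33, 2017.
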